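# Periodic Linear Manifold Based Recovery from Saturation for Perturbed Linear Systems with Unknown Input Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether an error-driven manifold constraint controller must recover its accuracy when the input constraints are unknown. For a chain of $n\ge2$ integrators, disturbed by an arbitrarily small fraction of the input limit, no time-invariant manifold guarantees recovery. Every static feedback, with or without a stable linear filter, fails at all sufficiently small limits. A linear manifold that moves periodically succeeds. The design needs a known linear part without exponentially growing modes, a lower bound on the control gain, and a control margin of known relative size. One controller then leaves saturation permanently, from every initial state and at every saturation level. It attains a preset accuracy if an upper bound on the limits is known. As a consequence, every linear system that is globally stabilizable with bounded inputs is globally stabilized by a saturated **linear** feedback with a periodic gain.

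## 1 Introduction

### 1.1 Motivation

Three issues meet in control under unknown input constraints: exit from saturation, knowledge of the constraints, and the form of the feedback.

#### 1.1.1 Exit from saturation

Performance boundaries are relaxed during saturation in two ways. $\mathcal{F}lex$1: Saturation-driven boundaries [2], [3] use the saturation level or the input deficit. Sufficient conditions for avoiding saturation are known, and [4] estimates recovery for trajectories that stay inside their bounds under a known limit. $\mathcal{F}lex$2: The error-driven boundary of Mu, Hua, Li, Chen and Wei [1] surrounds a fixed nonlinear manifold and uses no information on the constraints.

The recovery times in [1] are counted from the time $T_e$ at which saturation ends. Finiteness of $T_e$ is not addressed there. This suggests the question studied here: *is there one manifold for which recovery occurs whatever the saturation level is?*

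#### 1.1.2 Knowledge of the constraints

$\mathcal{L}evel$1: Nested saturations and forwarding [5], [6], [7], and the robust designs [8], [9], are global. Their nonlinearities are sized to a known lower bound on the available input. $\mathcal{L}evel$2: Such sizes can be tuned online by switching logic [10], which requires an adaptive state.

#### 1.1.3 Feedback form

A linear feedback that globally stabilizes a linear plant at one saturation level does so at every level, by scaling. $\mathcal{F}orm$1: Constant gains work for the double integrator [13] and the complex double integrator [14]. They fail for three or more integrators, by theorems of Fuller [11] and of Sussmann and Yang [12]. $\mathcal{F}orm$2: Low gains [15] and the linear time-varying gains of [16] cover general systems without exponentially growing modes, but only semi-globally.

### 1.2 Contributions

1) No fixed manifold solves the problem.
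   - **With a small disturbance:** For a chain of $n\ge2$ integrators, every time-invariant feedback of the state and of a stable linear filter fails at all small limits. It also fails on nearby input-to-state stable (ISS) plants.
   - **Without disturbance:** For $n\ge3$ with $n\not\equiv2\pmod 4$, every continuous static feedback fails to stabilize the chain globally at all small limits. For these orders, this extends [11], [12] to nonlinear feedback.

2) A periodically gated linear manifold solves the problem under Assumptions 1 and 2 below. The control margin, the gain, the matched disturbance and the time-varying asymmetric limits are unknown. The exit time is polynomially bounded. Output feedback is obtained when the gain also has a known upper bound.

3) Every stabilizable linear system without exponentially growing modes, with any number of inputs, is globally stabilized by $u=\operatorname{sat}(K(t)x)$ with $K$ smooth and periodic. This is the whole class treated by nonlinear feedback in [6].

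The induction follows the forwarding scheme of [5], [6], [7], and the use of periodic feedback to remove an obstruction is classical [17]. The new element is a short periodic gate in place of each inner saturation.

## 2 Problem Formulation

### 2.1 Notation

$\|\cdot\|$ is the Euclidean norm and $e_i$ is the $i$th unit vector. The function $\operatorname{sat}$ clips its argument to $[\underline u,\bar u]$, and $\operatorname{sat}_{\bar u}$ is the case $\underline u=-\bar u$. Solutions are absolutely continuous, and differential relations hold almost everywhere. Positive constants $C$, and polynomials $\mathcal P$ with nonnegative coefficients, may change from line to line.

### 2.2 Gate function

**Definition 1.** A *gate* with period $T$, phase $t_*$ and width $\delta<T/3$ is a smooth $T$-periodic function $m:\mathbb R\to[0,1]$ such that:

a. $m=1$ on $[t_*+\delta,t_*+2\delta]$;

b. $m=0$ on $[t_*+3\delta,t_*+T]$.

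Let $\mathcal S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. One period of a gate is then given by $\mathcal S\big(\frac{t-t_*}{\delta}\big)\mathcal S\big(\frac{t_*+3\delta-t}{\delta}\big)$.

### 2.3 System

Consider the fully actuated error system
$$
\dot z_i=z_{i+1}\ (i<n),\qquad \dot z_n=-\sum_{i=1}^n\alpha_iz_i+Gu+F,\qquad u=\operatorname{sat}(v).\tag{1}
$$
Write it as $\dot Z=AZ+B(Gu+F)$. The constants $\alpha_i$ are known, and $\alpha_i=0$ gives the error system of [1]. The functions $G,F$ of time and state and the limits $\underline u(t)<0<\bar u(t)$ are unknown. Put $\hat u=\sup_t\max\{\bar u(t),-\underline u(t)\}$.

**Assumption 1.** $A$ has no eigenvalue with positive real part.

**Assumption 2.** There are known constants $r\ge1$, $\underline G>0$ and unknown constants $a>0$, $u_-<0<u_+$ such that, at all times along solutions, $G\ge\underline G$, $[u_-,u_+]\subset[\underline u(t),\bar u(t)]$, and
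$$
Gu_++F\ge a,\qquad Gu_-+F\le-a,\qquad |Gu+F|\le ra\ \text{ for all }u\in[\underline u(t),\bar u(t)].
$$

**Assumption 3.** $\hat u\le U$ for a known $U$.

**Assumption 4.** $G\le\bar G$ for a known $\bar G$.

**Remark 1.** No lower bound on the margin $a$ or on the limits is known. Since $|Gu+F|\le ra$, global recovery is impossible without Assumption 1. Assumption 2 takes the place of the ISS assumption of [1], and neither implies the other.

***Objective:*** Under the assumptions in Table 1, achieve $u=v$ permanently after a finite time, from every initial state. In O2 and O3, also achieve $|z_1|<\epsilon_z$ permanently, for a preset $\epsilon_z>0$.

*Table 1. Control objectives.*

| Type | Feedback | Assumptions | Objective |
|---|---|---|---|
| O1 | state | 1, 2 | exit from saturation |
| O2 | state | 1–3 | exit and preset accuracy |
| O3 | output | 1–4 | exit and preset accuracy |

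## 3 Algorithm Architecture

The design has four steps.

- Step A. Triangular transformation.
- Step B. Gated manifold design.
- Step C. Manifold constraint control.
- Step D. Differentiator-based control.

Steps A and B apply to any stabilizable single-input pair $(A,B)$ with $B\ne0$ that satisfies Assumption 1. Its input is denoted by $w$.

### 3.1 Triangular Transformation

Choose coordinates in which $A$ is block lower triangular. The diagonal consists of *critical* blocks
$$
J=0\quad\text{or}\quad J=\omega\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad\omega>0,
$$
followed by at most one Hurwitz block. Each leading subsystem is stabilizable. Fix any $T>0$ such that $\omega T\notin\pi\mathbb Z$ for all these frequencies.

### 3.2 Gated Manifold Design

The manifold variable is $s=c(t)x$, where the row $c$ is smooth and $T$-periodic with $cB\equiv1$. Define
$$
q=\dot c+cA,\qquad A_c=A-B(q+c).
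$$
The row is built one block at a time.

***Step B1: First block.***

- If it is $0$, scale so that its input coefficient is $1$, and take $s=x$.
- If it is an oscillator, rotate and scale so that its input vector is $e_2$. Take $s=x_2+\varepsilon_1x_1$ with $\varepsilon_1>0$ small.
- If $A$ is Hurwitz, take $c=B^TP/(B^TPB)$, where $A^TP+PA=-I$.

***Step B2: Adding a block.*** Let $s=cx$ be designed for $\dot x=Ax+Bw$, and let the next block be $\dot y=Jy+Lx+B_yw$. If $J$ is Hurwitz, keep $s$. Otherwise let $\Phi$ be the transition matrix of $A_c$, which is exponentially stable by Lemma 1, and set
$$
M_0(t)=\int_t^\infty e^{J(t-\tau)}\big[L-B_y(q+c)(\tau)\big]\Phi(\tau,t)\,d\tau,
$$
$$
\beta=B_y+M_0B,\qquad M=M_0-\beta c,\qquad b=(J+I)\beta-\dot\beta,\qquad p=y+Mx.
$$
These coefficients are smooth and $T$-periodic. Appendix A shows that $\dot p=Jp+bs$ and $b\not\equiv0$. Choose a narrow gate $m$ whose phase satisfies $b(t_*)\ne0$. The new manifold variable is
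$$
s^+=s+m(t)\,b(t)^Tp.\tag{2}
$$

**Remark 2.** While the gate is open, a large $p$ saturates the actuator and displaces $s$. The displacement is at most of order $a\delta$, however large $p$ is. The gate therefore acts as an inner saturation whose size is proportional to the unknown margin.

### 3.3 Manifold Constraint Control

Let $s=c(t)Z$ be the final manifold variable. The *linear law* is
$$
v=-ks.\tag{3}
$$
Under Assumption 3 one may instead use the *flexible law* of [1],
$$
v=-k_u\ln\frac{\tilde y_U+s}{\tilde y_U-s},\qquad 
\tilde y_U=\epsilon_y+\mathcal S\Big(\frac{|s|+\rho_e-\epsilon_y}{\rho_e}\Big)(|s|+\rho_e-\epsilon_y),\tag{4}
$$
with $k_u\ge U$ and $0<\rho_e\le\epsilon_y/2$. In this case put $k=k_u/\epsilon_y$.

### 3.4 Differentiator-based Control

When only $z_1$ is measured, replace $s$ by $\hat s=c(t)\hat Z$, where
$$
\dot{\hat Z}=A\hat Z+\big(l_1/\mu,\dots,l_n/\mu^n\big)^T(z_1-\hat z_1).\tag{5}
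$$
Here $\partial^n+l_1\partial^{n-1}+\dots+l_n$ is Hurwitz. This is the usual high-gain observer [18].

## 4 Recovery Theorems

### 4.1 Lemmas

An *$\eta$-motion* of the manifold $s=cx$ is a solution on some $[t_0,\infty)$ of
$$
\dot x=Ax+Bw+d,\qquad |w|\le r,\quad\|d\|\le\eta,\qquad w\operatorname{sign}s\le-1\ \text{ whenever }|s|>\eta .
$$

**Lemma 1.** *Let $(A,B)$ and $T$ be as in Steps A and B, and let $r\ge1$. Choose $\varepsilon_1$ and the gate widths small enough, one after another. Then:*

*(i) $A_c$ is exponentially stable.*

*(ii) There are $\eta_0,C,\lambda>0$ and a polynomial $\mathcal P$ such that every $\eta$-motion with $\eta\le\eta_0$ satisfies, for $t\ge t_1:=t_0+\mathcal P(\|x(t_0)\|)$,*
$$
|s|\le\eta,\qquad|\dot s-w|\le\tfrac12,\qquad\|x(t)\|\le C\big(e^{-\lambda(t-t_1)}+\eta\big).
$$

The proof is in Appendix A.

The second lemma concerns the relay system seen at small saturation levels. Write $Y=(y,y',\dots,y^{(n-1)})$. Fix $\sigma_\pm\in\{-1,1\}$ and put $\sigma(y)=\sigma_\pm$ for $\pm y>0$. An *$\varepsilon$-relay motion* with disturbance $d$ is a solution for $\tau\ge0$ of
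$$
y^{(n)}=w+d+g,\qquad|w|\le1,\quad|g|\le\varepsilon\|Y\|,\tag{6}
$$
such that $w=\sigma(y)$ whenever $\tau\ge\varepsilon$, $|y|\ge\varepsilon$ and $\|Y\|\le1/\varepsilon$.

**Lemma 2.** *Let $n\ge2$ and $0<\theta<1$. For all small $\varepsilon>0$ the following holds. For every choice of $\sigma_\pm$ and every unit vector $Y_0$, there are $\tau_1\ge1$ and a smooth $d$, compactly supported in $(0,\tau_1)$ with $|d|\le\theta$, such that all $\varepsilon$-relay motions from $Y_0$ satisfy $\|Y(\tau_1)\|>1$. Finitely many pairs $(\tau_1,d)$ suffice.*

The proof is in Appendix B.

### 4.2 Time-invariant Feedback

Consider controllers
$$
\dot\chi=E\chi+NZ,\qquad v\in\kappa(\chi,Z).\tag{7}
$$
Here $E$ is Hurwitz, the filter may be absent, and $\kappa$ is upper semicontinuous with nonempty compact intervals as values. This includes all continuous laws, and all locally bounded measurable laws in the sense of Filippov.

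**Theorem 1.** *Fix $n\ge2$, $0<\theta<1$, $\epsilon_z>0$ and a controller (7). For every sufficiently small constant $\bar u>0$ and every $\ell\in[0,\bar u]$, the plant*
$$
\Big(\frac d{dt}+\ell\Big)^nz_1=\operatorname{sat}_{\bar u}(v)+F(t)\tag{8}
$$
*admits a smooth disturbance with $|F|\le\theta\bar u$ and a closed-loop solution with $|z_1|\ge\epsilon_z$ at arbitrarily late times.*

**Theorem 2.** *Let $n\ge3$ with $n\not\equiv2\pmod4$, and let $\kappa:\mathbb R^n\to\mathbb R$ be continuous. For every sufficiently small $\bar u>0$, the origin of $z_1^{(n)}=\operatorname{sat}_{\bar u}(\kappa(Z))$ is not globally asymptotically stable.*

The proofs are in Appendices C and D.

**Remark 3.** For $\ell>0$, the plant (8) is ISS and belongs to the class of [1]. With any fixed tuning, the flexible controllers of [1] have the form (7) after their initial shrinking phase. Appendix C shows that this phase makes no difference. Thus the assumptions of [1] do not give a finite recovery time, for any choice of manifold or constraint type.

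### 4.3 State Feedback Under Input Constraints

**Theorem 3.** *Let Assumptions 1 and 2 hold and use the manifold of Lemma 1. Apply (3), or apply (4) under Assumption 3. There are $k_0,C,\lambda>0$ and a polynomial $\mathcal P$, depending only on $A,r,\underline G$ and the manifold, with the following property. If $k\ge k_0$, every solution satisfies, with $T_e=\mathcal P(\|Z(0)\|/a)$:*

*(i) $u=v$ for all $t\ge T_e$. For (4), also $\tilde y_U=\epsilon_y$ for all $t\ge T_e$.*

*(ii) $\|Z(t)\|\le C\big(ae^{-\lambda(t-T_e)}+\hat u/k\big)$ for all $t\ge T_e$.*

*(iii) If Assumption 3 holds and $k\ge2CU/\epsilon_z$, then $|z_1|<\epsilon_z$ for all $t\ge T_e+\lambda^{-1}\ln(1+2Ca/\epsilon_z)$.*

### 4.4 Output Feedback Under Input Constraints

**Theorem 4.** *In the setting of Theorem 3, add Assumption 4, fix $k\ge k_0$, and use (5). There is $\bar\mu>0$, independent of $a$ and of the limits, such that (i)–(iii) hold for $0<\mu<\bar\mu$. Now $T_e=\mathcal P\big((\|Z(0)\|+\|\hat Z(0)\|)/a\big)$, where $\mathcal P$ also depends on the observer.*

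Both theorems are proved in Appendix E.

## 5 Integrator Chain Control

**Corollary 1.** *Fix $n\ge2$, $0<\theta<1$ and $U,\epsilon_z,T>0$. Consider*
$$
z_1^{(n)}=\operatorname{sat}_{\bar u}(v)+F,\qquad|F|\le\theta\bar u,
$$
*with unknown $\bar u\in(0,U]$. No controller (7) eventually keeps $|z_1|<\epsilon_z$ for all limits, disturbances and initial states. A linear $T$-periodic static state feedback does so, and it leaves saturation permanently.*

**Proof.** The first claim is Theorem 1 with $\ell=0$. For the second, apply Theorem 3 with $a=(1-\theta)\bar u$ and $r=(1+\theta)/(1-\theta)$. ∎

For $n=2$, Step B gives
$$
s=z_2+m_1(t)z_1 .
$$
For $n=3$, it gives
$$
s=z_3+m_1z_2+m_2\,b\,(z_1+bz_2),\qquad b(t)=\int_t^\infty e^{-\int_t^\tau m_1}\,d\tau .
$$
Indeed $\dot b=m_1b-1$, so $p=z_1+bz_2$ satisfies $\dot p=b\,(z_3+m_1z_2)$.

## 6 General Linear Systems Control

**Corollary 2.** *Let $A\in\mathbb R^{n\times n}$, let $B$ have any number of columns, and let $r\ge1$. The following are equivalent.*

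*(i) $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part.*

*(ii) There is a smooth periodic matrix $K(t)$ such that*
$$
\dot x=Ax+B\operatorname{sat}(K(t)x)
$$
*is globally asymptotically and locally exponentially stable, for all constant componentwise limits $\underline u_i<0<\bar u_i$ with $1/r\le\bar u_i/|\underline u_i|\le r$.*

**Proof.** A nondecaying uncontrollable mode excludes (ii). So does an exponentially growing mode with a large initial value. Hence (ii) implies (i).

Assume (i). First consider a controllable single-input system with an additive perturbation $d(t)\to0$. Take $v=-kc(t)x$ with $k\ge r/\eta_0$, and put $a=\min\{\bar u,-\underline u\}$. Then $x/a$ is eventually an $(r/k)$-motion. By Lemma 1, eventually $|\dot s-u|\le a/2$. So $s$ enters $[-\bar u/k,-\underline u/k]$ and stays there. From then on $\dot x=(A-kBc)x+d$.

For $d=0$ and $\xi=x-Bs$, this linear system reads (see (9))
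$$
\dot\xi=A_c\xi+(A-Bq)Bs,\qquad\dot s=-ks+q(\xi+Bs).
$$
Let $P(t)>0$ be the periodic solution of $\dot P+A_c^TP+PA_c=-I$. Then $\xi^TP\xi+s^2$ is a strict Lyapunov function for large $k$. Thus the linear system is exponentially stable, and $x\to0$ whenever $d\to0$. The choice of $k$ does not depend on $a$.

For several inputs, choose a basis adapted to the nested reachable subspaces of the first $1,2,\dots$ columns of $B$, as in [6]. Then
$$
\dot x_i=A_{ii}x_i+B_{ii}u_i+\sum_{j>i}(A_{ij}x_j+B_{ij}u_j).
$$
Each $(A_{ii},B_{ii})$ is controllable, except for a possible last block that is Hurwitz and has no input. Set $v_i=0$ if block $i$ is empty. Otherwise use the single-input feedback, with a common admissible period.

Downward induction gives $x_i\to0$ and $u_i\to0$. Near the origin the loop is linear and block triangular with exponentially stable diagonal blocks, so it is locally exponentially stable. ∎

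## 7 Conclusion

### 7.1 Characteristics of the Method

(i) For disturbed integrator chains of order at least two, no fixed manifold gives recovery at all saturation levels. A periodic linear manifold does.

(ii) The controller does not estimate the limits or measure the applied input.

(iii) The obstruction of Fuller and of Sussmann and Yang disappears when the gain may be periodic.

### 7.2 Extensions of the Method

(i) The orders $n=6,10,\dots$ remain undecided in Theorem 2, although Theorem 1 covers them. The order $n=2$ is a true exception to Theorem 2 [13].

(ii) Theorems 3 and 4 need the ratio $r$ and a global margin. They do not cover all nonlinear ISS plants of [1].

(iii) The gate widths are not optimized, and the resulting recovery may be slow.

## Appendix A. Proof of Lemma 1

Take $\eta\le1$. A property holds *soon* if it holds for all $t\ge t_0+\mathcal P(\|x(t_0)\|)$. Here $\mathcal P$ may depend on $\eta$ and the design, but not on the motion or on $t_0$. Assumption 1 gives
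$$
\|x(t)\|\le C(1+t-t_0)^n(1+\|x(t_0)\|),
$$
so finitely many such statements can be chained.

Call a manifold *recovering* if it has the following two properties.

- **(R1)** Every solution of $\dot x=Ax+Bw$ with $s\equiv0$ tends to zero.
- **(R2)** For each $\gamma>0$ there is $\eta>0$ such that all $\eta$-motions soon satisfy $\|x\|\le\gamma$.

### A.1 Reduction to (R1) and (R2)

Put $\xi=x-Bs$, so that $c\xi=0$. For arbitrary $w$ and $d$,
$$
\dot s=w+qx+cd,\qquad\dot\xi=A_c\xi+(A-Bq)Bs+(I-Bc)d.\tag{9}
$$
Solutions of $\dot x=A_cx$ satisfy $\dot s=-s$. Hence the Floquet multipliers of $A_c$ are $e^{-T}$ and those of the motion on $s=0$. Thus (R1) gives (i), and (9) gives
$$
\|x(t)\|\le Ce^{-\lambda(t-t')}\|x(t')\|+C\sup_{[t',t]}(|s|+\|d\|).\tag{10}
$$

Choose $\gamma$ with $\gamma\sup\|q\|\le1/4$. Take $\eta_0$ from (R2), reduced so that $\eta_0\sup\|c\|\le1/4$. An $\eta$-motion with $\eta\le\eta_0$ is also an $\eta_0$-motion, so soon $\|x\|\le\gamma$ and $|\dot s-w|\le1/2$. Then $|s|$ decreases at rate at least $1/2$ while it exceeds $\eta$. Together with (10), this gives (ii).

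It remains to prove (R1) and (R2) by induction on the blocks.

### A.2 First block

The scalar case is immediate.

In the Hurwitz case, $V=x^TPx$ satisfies
$$
\dot V=-\|x\|^2+2(B^TPB)sw+2x^TPd.
$$
Since $sw\le r\eta$, both properties follow.

For the oscillator, $s\equiv0$ gives $\dot x_1=-\varepsilon_1\omega x_1$, which proves (R1). Take $\varepsilon_1\le1$. If $|x_2|>\varepsilon_1|x_1|+\eta$, then $x_2w\le-|x_2|$. Therefore
$$
\tfrac12\tfrac d{dt}\|x\|^2\le-|x_2|+(1+r)(\varepsilon_1|x_1|+\eta)+\eta\|x\|.
$$
Consider an interval of length $2\pi/\omega$ with initial norm $X$. On it, $x$ stays within a fixed distance of the free rotation, for which $\int|x_2|=4X/\omega$. So the increment of $\|x\|^2/2$ is at most
$$
-4X/\omega+C(\varepsilon_1+\eta)X+C.
$$
For small $\varepsilon_1$ and $\eta$, it follows that soon $\|x\|\le X_1$, with $X_1$ independent of both.

Reduce $\varepsilon_1$ so that $4\varepsilon_1\omega X_1\le1$. Then $|s|\le2X_1$ gives $|s|\ge2\varepsilon_1\omega s^2$. Also $sw\le-|s|+(1+r)\eta$. Hence $V=\frac12\big(s^2+(1+\varepsilon_1^2)x_1^2\big)$ satisfies
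$$
\dot V\le sw+\varepsilon_1\omega s^2-\varepsilon_1\omega(1+\varepsilon_1^2)x_1^2+C\eta\le-2\varepsilon_1\omega V+C\eta .
$$
This proves (R2).

### A.3 Adding a Hurwitz block

Let $d$ and $d_y$ be the perturbations of the $x$ and $y$ equations. The variable $p=y-B_ys$ satisfies
$$
\dot p=Jp+(JB_yc+L-B_yq)x+d_y-B_ycd.
$$
Since $J$ is Hurwitz, (R1) and (R2) pass from $x$ to $(x,y)$.

### A.4 Adding a critical block

Assume that $c$ is recovering. Below, $C$ is independent of $\delta$ and $\eta$, and $\eta\le\delta^3$.

***Coordinates.*** The definition of $M_0$ gives
$$
\dot M_0=JM_0-M_0A_c-L+B_y(q+c).
$$
Hence $y_0=y+M_0x$ satisfies $\dot y_0=Jy_0+\beta(w+qx+s)+d_y+M_0d$. Since $p=y_0-\beta s$, equation (9) yields
$$
\dot p=Jp+bs+d_y+Md.\tag{11}
$$
Moreover $B_y+MB=0$, so the input coefficient of $s^+$ is again $1$. If $b\equiv0$, no input could change $\|p\|$, contrary to stabilizability. So the phase $t_*$ exists. Write $h=b^Tp$ and $t_j=t_*+jT$, with $j$ ranging over the gate openings.

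***The old subsystem tolerates the gate.*** Take an $\eta$-motion of $s^+$. Set $w'=w$ where $m=0$ and $w'=-\operatorname{sign}s$ elsewhere. Let
$$
\dot\zeta=-\zeta+B(w-w'),
$$
with zero initial value. The forcing is bounded and acts for time at most $3\delta$ per period, so $\|\zeta\|\le C\delta$.

The state $x'=x-\zeta$ satisfies $\dot x'=Ax'+Bw'+(A+I)\zeta+d$ and $|cx'-s|\le C\delta$. It is therefore a $C\delta$-motion of the old manifold. By (R2), for small $\delta$ we soon have $|qx+cd|\le1/2$. From then on, with $R=r+1/2$,
$$
|\dot s|\le R,\qquad\dot s\operatorname{sign}(s+mh)\le-\tfrac12\ \text{ whenever }|s+mh|>\eta.\tag{12}
$$

***Shape of one pulse.*** Put $\Delta=3\delta(1+2R)$, require $\Delta\le T/2$, and let $I_j=[t_j,t_j+\Delta]$.

The excess $(|s|-\eta)_+$ grows by at most $3R\delta$ while the gate is open. It then falls at rate at least $1/2$ until it vanishes. Over a period it thus vanishes or drops by at least $T/4$. So soon $|s(t_j)|\le\eta$ at every opening.

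Scalar comparison in (12) now gives three facts.

(a) $|s|\le\eta$ on $[t_j+\Delta,t_{j+1}]$.

(b) $|s|\le\eta+\min\{3R\delta,\sup_{I_j}|h|\}$ on $I_j$.

(c) If $h$ does not change sign on $I_j$ and $|h|\ge h_0\ge0$ there, then
$$
\int_{I_j}hs\le-\frac{\delta h_0}2\min\Big\{h_0,\frac\delta4\Big\}+\eta\int_{I_j}|h|.
$$

To check (c), let $h\le-h_0$; the other sign is symmetric. If $s<-\eta$ then $\dot s\ge1/2$, so $s+\eta\ge0$ on $I_j$. Where $m=1$, the inequality $s+\eta<h_0$ also forces $\dot s\ge1/2$. Hence $s+\eta\ge\min\{h_0,\delta/4\}$ on $[t_j+3\delta/2,t_j+2\delta]$. Integrating $hs=h(s+\eta)-\eta h$ gives (c).

***Decrease over two periods.*** Let $W=\|p(t_j)\|$, and let $\bar W$ be the maximum of $\|p\|$ on $[t_j,t_{j+2}]$. By (a), (b), (11) and the orthogonality of $e^{Jt}$, for $t$ in this interval,
$$
\int_{t_j}^{t_{j+2}}|s|+\big\|p(t)-e^{J(t-t_j)}p(t_j)\big\|\le C\eta+C\delta\min\{\delta,\bar W\}.\tag{13}
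$$
For small $\delta$ this implies
$$
\bar W\le2W+C\eta.\tag{14}
$$

Suppose $W\ge\eta/\delta^2$ and put $\phi=\min\{W,\delta\}$. Then $\eta\le\delta^2\phi$ and $\bar W\le CW$, and the right side of (13) is at most $C\delta\phi$. Hence
$$
\big|h(t)-b(t_*)^Te^{JiT}p(t_j)\big|\le C\delta W\quad\text{on }I_{j+i},\qquad i=0,1.\tag{15}
$$
The vectors $b(t_*)$ and $e^{-JT}b(t_*)$ span the block, because $b(t_*)\ne0$ and $\omega T\notin\pi\mathbb Z$. So there is $\nu>0$, independent of small $\delta$, such that $|h|\ge\nu W$ throughout one of the two windows.

We bound $\int hs$ on three sets.

- On that window, (c) gives the bound $-\nu_1\delta W\phi+C\eta W$, with $\nu_1>0$ independent of $\delta$.
- On the other window, if $h$ has no zero, (c) gives the bound $C\eta W$. If $h$ has a zero, (15) gives $|h|\le C\delta W$ there, and (13) gives the bound $C\delta^2W\phi$.
- Outside the windows, (a) gives the bound $C\eta W$.

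Since $J$ is skew-symmetric, (11) yields
$$
\|p(t_{j+2})\|^2\le W^2-2\nu_1\delta W\phi+C\delta^2W\phi .
$$
Now fix $\delta$ so small that $C\delta\le\nu_1$. Then
$$
\|p(t_{j+2})\|\le W-\tfrac12\nu_1\delta\phi\le W-\frac{\nu_1\eta}{2\delta}\qquad\text{whenever }W\ge\eta/\delta^2.\tag{16}
$$

***Proof of (R2).*** By (14) and (16), soon $\|p\|\le C\eta/\delta^2$. Then $|s^+-s|\le C\eta/\delta^2$, so $x$ is a $(C\eta/\delta^2)$-motion of the old manifold. Since $\delta$ is fixed, a small $\eta$ makes both $x$ and $y=p-Mx$ as small as required.

***Proof of (R1).*** If $s^+\equiv0$ and there is no perturbation, then $\dot p=(J-mbb^T)p$ and $\frac12\frac d{dt}\|p\|^2=-mh^2$.

Suppose $\|p\|$ is constant over two periods. Then $mh\equiv0$ and $p$ rotates freely. So (15) holds and $|h|\ge\nu W$ on one window, which forces $W=0$.

The linear two-period map is therefore a strict contraction. Thus $p\to0$ and $s=-mh\to0$, and (10) gives $x\to0$. ∎

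## Appendix B. Proof of Lemma 2

Two standard tools are used here and below. By Taylor's formula and equivalence of norms on polynomials, on any interval of length $\Delta\le1$,
$$
\sup\|Y\|\le C_n\big(\Delta^{1-n}\sup|y|+\Delta\sup|y^{(n)}|\big).\tag{17}
$$
Together with Barbalat's lemma, this gives
$$
Y,\ y^{(n)}\text{ bounded and }\int^\infty|y|<\infty\quad\Longrightarrow\quad Y\to0.\tag{18}
$$
Also, for odd $j$, telescoping gives
$$
Q_j[y]:=\tfrac12\sum_{i=0}^{j-1}(-1)^iy^{(i)}y^{(j-1-i)},\qquad Q_j[y]'=y\,y^{(j)}.\tag{19}
$$

Consider the limit equation
$$
y^{(n)}=\sigma(y)+d,\tag{20}
$$
where $\sigma(0)$ may take any value in $[-1,1]$. While $Y\ne0$, the zeros of $y$ are isolated. Just after any such time, $y$ has the sign of the first nonzero component of $Y$. So solutions exist and are unique until they reach $Y=0$.

**Claim.** From every $Y_0\ne0$, some measurable $d$ with $|d|\le\theta$ gives an unbounded solution of (20) that never reaches $0$.

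*Case 1: $\sigma_+=\sigma_-$.* For constant $d$, the solution is a polynomial of degree $n$. It reaches $Y=0$ only if $y=(\sigma_++d)(\tau-\tau_*)^n/n!$ for some $\tau_*>0$. Then $y(0)$ and $y'(0)$ determine $\tau_*$ and $d$. Every other constant $d$ works.

In the remaining cases $\sigma(y)=\varsigma\operatorname{sign}y$ with $\varsigma=\pm1$.

*Case 2: $n$ even.* The function $H=Q_{n-1}[y']-\varsigma|y|$ satisfies $H'=y'd$. Generate $d$ by the feedback $d=\pm\theta\tanh y'$, with the sign chosen so that $\pm H(0)\ge0$. Since $|y^{(n)}|\ge1-\theta$ almost everywhere, $y'$ vanishes on no interval. So $\pm H$ increases strictly and the origin is never reached.

If $Y$ were bounded, $y'\tanh y'$ would be integrable. Then $y'\to0$, and (17) applied to $y'$ would give $y',\dots,y^{(n-1)}\to0$. Hence $|y|\to\lim|H|>0$. Eventually $y^{(n)}$ would have one sign and modulus at least $1-\theta$, a contradiction.

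*Case 3: $n$ odd.* Use $d=0$ briefly to reach $y\ne0$. On a further short interval, $y$ keeps its sign for every admissible $d$. By controllability, the states reached at its end contain an open set $O$. Use $d=0$ afterwards.

Suppose every solution from $O$ is bounded or reaches $0$, and continue the latter by zero. Since $\varsigma Q_n[y]'=|y|$, (18) shows that all of them tend to $0$.

For two such solutions, $e=y-\tilde y$ satisfies $\varsigma e\,e^{(n)}\ge0$. So $\varsigma Q_n[e]$ is nondecreasing with limit $0$, and is initially nonpositive. Thus the quadratic form $\varsigma Q_n$ is nonpositive on $O-O$, a neighborhood of zero. This is false, since $Q_n=y\,y^{(n-1)}$ when the middle coordinates vanish. The Claim is proved.

For a unit vector $Y_0$, take $d$ from the Claim and $\tau_1\ge1$ with $\|Y(\tau_1)\|>2$. Let $\varepsilon_j\to0$. Consider $\varepsilon_j$-relay motions whose initial states tend to $Y_0$ and whose disturbances are bounded by $\theta$ and tend to $d$ in $L^1(0,\tau_1)$.

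These motions are bounded and equicontinuous on $[0,\tau_1]$. Every subsequential limit solves (20), so by uniqueness it is the solution of the Claim. Hence one small $\varepsilon$ and one smooth, compactly supported approximation of $d$ work for a whole neighborhood of $Y_0$. A finite cover of the unit sphere completes the proof. ∎

## Appendix C. Proof of Theorem 1

Let $\Theta(z)=(-E^{-1}Ne_1z,\,e_1z)$. This is the steady state of $(\chi,Z)$ when $z_1\equiv z$.

***Situation A:*** $0\in\kappa(\Theta(z_*))$ for some $|z_*|\ge\epsilon_z$.

Then $\Theta(z_*)$ is an equilibrium for $F=\ell^nz_*$. For small $\bar u$ we have $|F|\le\bar u^2|z_*|\le\theta\bar u$, as required.

***Situation B:*** There is no such $z_*$.

By upper semicontinuity, $\kappa(\Theta(z))$ has one sign $\sigma_+$ for $z\ge\epsilon_z$ and one sign $\sigma_-$ for $z\le-\epsilon_z$. Moreover, $\kappa$ is bounded away from zero near the image under $\Theta$ of any compact part of these half-lines.

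Fix $\varepsilon\le1$ as in Lemma 2. Apply (17) with $C_n\Delta\le1/8$ and $|y^{(n)}|\le2+\|Y\|$. After reducing $\varepsilon$, solutions of (6) with $|d|\le\theta$ satisfy
$$
|y|\le\varepsilon\text{ on a half-line}\quad\Longrightarrow\quad\|Y\|<1\text{ on that half-line}.\tag{21}
$$

Rescale by
$$
\Lambda=\epsilon_z/\varepsilon,\qquad\Omega=(\bar u/\Lambda)^{1/n},\qquad z_1(t)=\Lambda y(\Omega t),\qquad F(t)=\bar u\,d(\Omega t).
$$
Since $n\ge2$, the ratio $\ell/\Omega$ tends to zero with $\bar u$. So for small $\bar u$, equation (8) takes the form (6) with $w=u/\bar u$.

Start from $Z(0)=\Lambda e_1$ and any fixed $\chi(0)$. The filter error $\tilde\chi=\chi+E^{-1}NZ$ satisfies
$$
\dot{\tilde\chi}=E\tilde\chi+E^{-1}N\dot Z,\qquad\|\dot Z\|\le C\Omega(1+\|Y\|).
$$
Between times $t'<t$, the quantity $1+\|Y\|$ changes by a factor of at most $e^{2\Omega(t-t')}$. Since $E$ is Hurwitz, there is $\lambda'>0$ such that, for small $\Omega$,
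$$
\|\tilde\chi(t)\|\le Ce^{-\lambda't}+C\Omega\big(1+\|Y(\Omega t)\|\big).
$$

Consider the times with $\Omega t\ge\varepsilon$, $|y|\ge\varepsilon$ and $\|Y\|\le1/\varepsilon$. At these times $(\chi,Z)-\Theta(z_1)\to0$ uniformly as $\bar u\to0$, and $\epsilon_z\le|z_1|\le\Lambda/\varepsilon$. For small $\bar u$ the actuator is therefore saturated with $w=\sigma(y)$. Thus the solution, and each of its tails, is an $\varepsilon$-relay motion for every admissible disturbance.

Since $\|Y(0)\|=1$, apply the disturbance of Lemma 2. It ends with $\|Y\|>1$. Use $d=0$ until $\|Y\|=1$ again, if that happens, and repeat. The resulting disturbance is smooth with bounded derivatives, and $\|Y\|>1$ at arbitrarily late times. By (21), $|z_1|>\epsilon_z$ at arbitrarily late times. ∎

The controllers of [1] fall under Situation B, because their manifolds meet the $z_1$-axis only at the origin. Their initial phase $[0,T_s]$ has no effect on the argument once $\Omega T_s<\varepsilon$. This proves Remark 3.

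## Appendix D. Proof of Theorem 2

Three classical facts about continuous vector fields on $\mathbb R^n$ with linear growth are used.

- A globally asymptotically stable equilibrium has a smooth proper Lyapunov function and attracts compact sets uniformly [19].
- Its topological index is $(-1)^n$ [20, Theorem 52.1].
- The solutions on a compact time interval that start in a compact connected set form a connected set in the uniform norm (Kneser–Hukuhara; see [21, Chapter 2]).

Suppose the origin is globally asymptotically stable for a sequence $\bar u_j\to0$. There is no other equilibrium, so $\kappa(ze_1)\ne0$ for $z\ne0$.

Near the origin, deform the last component of the vector field to $\operatorname{sat}_{\bar u_j}\kappa(z_1e_1)$. No new zeros appear. The index is $0$ if $\kappa$ has the same sign on both half-axes. It is $(-1)^{n-1}\varsigma$ if $\operatorname{sign}\kappa(ze_1)=\varsigma\operatorname{sign}z$. Hence $z\kappa(ze_1)<0$ for all $z\ne0$.

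Put $z_1(t)=y(\bar u_j^{1/n}t)$. The $j$th system becomes $y^{(n)}=w_j(Y)$ with $|w_j|\le1$. On each compact subset of $\{y\ne0\}$, we have $w_j=-\operatorname{sign}y$ for large $j$. So every locally uniform limit of solutions satisfies
$$
|y^{(n)}|\le1,\qquad y\,y^{(n)}=-|y|.\tag{22}
$$

For odd $n$ let $V=Q_n[y]$. For $n$ divisible by $4$ let
$$
V=\sum_{i=0}^{n/2-1}(-1)^iy^{(i)}y^{(n-1-i)},\qquad\text{so that}\quad V'=y\,y^{(n)}-\big(y^{(n/2)}\big)^2.
$$
In both cases $V$ is an indefinite quadratic form in $Y$, and $V'\le-|y|$ under (22). Applying (18) in each time direction gives two consequences.

(a) A solution of (22) bounded on $[0,\infty)$ tends to zero, so $V(Y(0))\ge0$.

(b) A solution bounded on $\mathbb R$ tends to zero at both ends. Then $\int|y|=0$, so it vanishes.

Fix $0<\rho<1/2$ and a point $Y_\rho$ with $\|Y_\rho\|=\rho$ and $V(Y_\rho)<0$. For large $j$, every solution from $Y_\rho$ leaves the closed unit ball. Otherwise a limit would contradict (a).

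Fix such a $j$. All solutions from the segment $[0,Y_\rho]$ stay in the ball of radius $1/2$ after a common time. Up to that time they form a connected set, on which the peak of $\|Y\|$ is continuous. The peak takes the value $0$ and a value above $1$. So some solution has $\|Y(0)\|\le\rho$ and $\max_{\tau\ge0}\|Y(\tau)\|=1$.

Take such solutions with $\rho\to0$ and $j\to\infty$. Shift each peak to time $0$, and extend each solution to the left by its initial value. A subsequence converges locally uniformly on $\mathbb R$. If the starting times have a finite limit, the limit function is zero before that time. In either case it is a bounded solution of (22) on $\mathbb R$ with $\|Y(0)\|=1$. This contradicts (b). ∎

## Appendix E. Proofs of Theorems 3 and 4

***The control law.*** For $|s|\le\epsilon_y/2$, the law (4) has $\tilde y_U=\epsilon_y$, and the slope of $-v$ lies in $[2k,8k/3]$. For $|s|\ge\epsilon_y/2$, we have $|s|<\tilde y_U\le2|s|$, so $|v|\ge k_u\ln3>\hat u$.

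Hence both laws give
$$
u=\operatorname{sat}(-\psi(\hat s))
$$
for an odd function $\psi$ with slopes in $[k,3k]$. Whenever $|\psi(\hat s)|\le\hat u$, we have $v=-\psi(\hat s)$, and for (4) also $\tilde y_U=\epsilon_y$. Under state feedback, $\hat s=s$.

Assumption 2 gives $\underline G(\bar u-\underline u)\le2ra$. Choose $k_0=4r/(\eta_0\underline G)$. Then for $k\ge k_0$,
$$
\eta:=\frac{2\hat u}{ka}\le\eta_0 .
$$

***The estimation error.*** Under state feedback put $e_0=0$ and $t_0=0$.

Under output feedback, the scaled errors $\zeta_i=(z_i-\hat z_i)/\mu^{n-i}$ satisfy
$$
\dot\zeta=\mu^{-1}A_0\zeta+B\Big(Gu+F-\sum_i\alpha_i\mu^{n-i}\zeta_i\Big),
$$
where $A_0$ is a fixed Hurwitz matrix. Since $|Gu+F|\le ra$, for small $\mu$ and some $\lambda'>0$,
$$
\|\zeta(t)\|\le Ce^{-\lambda't/\mu}\|\zeta(0)\|+C\mu a .
$$
So $|\hat s-s|\le e_0:=C_1\mu a$ for $t\ge t_0$, with $C_1$ independent of $\mu$ and $a$. Both $t_0$ and $\|Z(t_0)\|/a$ are polynomially bounded in $(\|Z(0)\|+\|\hat Z(0)\|)/a$.

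Reduce $\bar\mu$ so that $24k\bar GC_1\bar\mu\le1$. Since $2a\le G(u_+-u_-)\le2\bar G\hat u$, both cases satisfy
$$
e_0\le\hat u/k,\qquad6kGe_0\le a/4.\tag{23}
$$

***Accuracy.*** Let $t\ge t_0$. If $|s|>a\eta$, then $\psi(\hat s)$ has the sign of $s$ and modulus above $\hat u$. So $w=(Gu+F)/a$ satisfies $w\operatorname{sign}s\le-1$, and $Z/a$ is an $\eta$-motion.

Lemma 1 gives a polynomially bounded time $t_1$ after which
$$
|s|\le a\eta_0,\qquad|\dot s-(Gu+F)|\le a/2,\qquad\|Z\|\le C\big(ae^{-\lambda(t-t_1)}+\hat u/k\big).
$$
This proves (ii), and hence (iii), for any $T_e\ge t_1$.

***Exit from saturation.*** Define $s_-<0<s_+$ by $\psi(s_+)=-u_-$ and $\psi(s_-)=-u_+$.

If $t\ge t_1$ and $s\ge s_+-e_0$, then $\hat s\ge s_+-2e_0$, so $u\le u_-+6ke_0$. By Assumption 2 and (23), $Gu+F\le-3a/4$, and therefore $\dot s\le-a/4$. Likewise $s\le s_-+e_0$ implies $\dot s\ge a/4$.

Since $|s(t_1)|\le a\eta_0$ and $e_0\le a\eta_0$, it follows that
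$$
s_-+e_0\le s\le s_+-e_0\qquad\text{for all }t\ge T_e:=t_1+8\eta_0 .
$$
Then $\hat s\in[s_-,s_+]$, so $v=-\psi(\hat s)\in[u_-,u_+]$. This proves (i). ∎
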